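# Unit Root Testing with Blocks of up to One Third of the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit root statistic of Otto (2020) pools the regressions from all overlapping blocks of a given length and ignores where in the sample each block lies. This paper asks how much information is lost if the statistic is reported for every blocklength up to a fraction $b$ of the sample size. The answer changes at $b=1/3$. For $b>1/3$, the limiting $t$-statistics determine the entire limiting sample path up to its sign. Longer blocks are then asymptotically redundant, and the Gaussian power envelope can be attained at any given local alternative. For $b<1/3$, every test based on the pooled statistics stays strictly below the envelope, at each local alternative and each significance level. The same threshold applies to variance ratios: the empirical variogram of a Brownian path at lags up to $b$ determines the path up to sign and time reversal if $b>1/3$, and it does not if $b<1/3$.

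## 1 Introduction

Whether shocks to an economic series are permanent is often judged from statistics that compare observations at most $B$ periods apart. The best-known example is the variance ratio of Cochrane (1988) and Lo and MacKinlay (1988). Otto (2020) proposed a regression counterpart for series with a slowly varying trend. He subtracts the first observation from each overlapping block of length $B$ and pools the Dickey-Fuller regressions of all blocks. In his simulations, short blocks limit the influence of a trend, whereas long blocks give more power when there is none. No theoretical rule for $B$ is available, so it is natural to inspect the statistic over a range of blocklengths.

The existing theory concerns one horizon or a fixed number of horizons. Richardson and Stock (1989) derived the limit of the variance ratio when $B$ is proportional to the sample size $T$, and Otto (2020) obtained such a fixed-$b$ limit for the pooled $t$-statistic. Faust (1992) described the alternatives against which a given variance ratio is optimal. Chow and Denning (1993) and Chen and Deo (2006) combined several horizons. Against autoregressive alternatives, the benchmark for all these procedures is the power envelope of Elliott et al. (1996), which is attained by a statistic that compares observations across the whole sample.

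We ask what the pooled statistics for *all* $B\le bT$ reveal jointly, a question that does not seem to have been studied. One might expect a loss for every $b<1$, since the statistics use neither the positions of the blocks nor any comparison over a longer distance. We show that asymptotically nothing but the sign of the series is lost if $b>1/3$, while power is necessarily lost if $b<1/3$.

The threshold has an informal explanation. As a function of the relative blocklength, the limiting statistic has a derivative that is as rough as a Brownian path. Its local fluctuations encode the first and the last fraction $b$ of the series. What remains after these are removed is the autocovariance function of the increments up to lag $b$. It imposes equations on an interval of length $b$, and the unknown middle of the series has length $1-2b$. The equations outnumber the unknowns exactly if $b>1/3$.

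The closest mathematical work concerns the recovery of a signal from its autocorrelation, which is known as phase retrieval. In one dimension, the solution is not unique even if all lags are observed (Hofstetter 1964). For finite-dimensional signals, Beinert and Plonka (2018), Yuan and Wang (2019), and Bendory et al. (2020) restored uniqueness by assuming that part of the signal is known. We borrow from this literature the idea of correlating the data with a reference signal. In our problem, however, no reference is supplied, only short lags are observed, and the signal is continuous white noise, so that both equations and unknowns are infinite in number. Reconstruction of Brownian paths from other summaries was studied by Pemantle et al. (2001) and Le Jan and Qian (2013).

Section 2 introduces the model and the limiting functionals. Section 3 treats the case $b>1/3$, and Section 4 treats the case $b<1/3$. Section 5 concludes. All proofs are given in the Appendix.

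Throughout, $W$ is a standard Brownian motion on $[0,1]$, and $J_c(r)=\int_0^re^{-c(r-s)}\,dW(s)$. The symbol $\Rightarrow$ denotes weak convergence, $\|\cdot\|_\infty$ is the supremum norm, and $|\cdot|$ is the Euclidean norm. A *path* is a continuous function $f$ on $[0,1]$ with $f(0)=0$. The letter $C$ denotes a finite constant that may change from line to line.

## 2 The pooled statistics

Consider the model

$$y_t=d_t+x_t,\qquad x_t=\rho x_{t-1}+u_t,\qquad \rho=1-c/T,\qquad t=1,\dots,T,\tag{1}$$

where $c\ge0$. The unit root hypothesis is $c=0$.

**Assumption 1 (trend component).** We have $d_t=d(t/T)$ for a piecewise Lipschitz function $d$ with finitely many pieces.

**Assumption 2 (errors).** The $u_t$ are i.i.d. with mean zero, variance $\sigma^2>0$, and a finite fourth moment. Moreover, $x_0=O_P(1)$.

For a blocklength $2\le B<T$, the numerator and denominator statistics of Otto (2020) are

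$$\mathcal Y_{1,T}(B)=\frac{1}{B^{3/2}T^{1/2}}\sum_{j=1}^{T-B}\sum_{t=2}^B\Delta y_{t+j}(y_{t+j-1}-y_j),\qquad 
\mathcal Y_{2,T}(B)=\frac{1}{B^2T}\sum_{j=1}^{T-B}\sum_{t=2}^B(y_{t+j-1}-y_j)^2,$$

and the pseudo $t$-statistic is

$$\tau_T(B)=\frac{\mathcal Y_{1,T}(B)}{\hat\sigma\sqrt{\mathcal Y_{2,T}(B)}},\qquad \hat\sigma^2=\frac1T\sum_{t=2}^T(\Delta y_t)^2 .$$

Otto estimates $\sigma^2$ from residuals that involve the levels of the series. We use differences, which leaves the limit unchanged and ensures that no observations more than $B$ periods apart are compared. Since the errors are homoskedastic, we omit his time transformation.

We write $h$ for a relative blocklength and reserve $b$ for the largest one in use. For a path $f$ and $0<h<1$, let

$$V_f(h)=\int_0^{1-h}\big(f(r+h)-f(r)\big)^2dr,\qquad 
D_f(h)=\int_0^{1-h}\!\!\int_r^{r+h}\big(f(s)-f(r)\big)^2ds\,dr,$$

$$N_f(h)=V_f(h)-h(1-h),\qquad \tau_f(h)=\frac{N_f(h)}{2\sqrt{hD_f(h)}} .$$

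Up to a deterministic factor, $V_f$ is the empirical variogram of $f$. It is also the limit of the variance ratio without drift correction. The first lemma is Otto's fixed-$b$ limit, stated jointly in $h$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $Y_T(r)=y_{\lfloor rT\rfloor}/(\sigma\sqrt T)$, where $y_0=d(0)+x_0$. Then $Y_T\Rightarrow J_c$. Jointly with this convergence, for any finite set of values of $h$ and $B=\lfloor hT\rfloor$,*

$$\mathcal Y_{1,T}(B)\Rightarrow\frac{\sigma^2N_{J_c}(h)}{2h^{3/2}},\qquad \mathcal Y_{2,T}(B)\Rightarrow\frac{\sigma^2D_{J_c}(h)}{h^2},\qquad \tau_T(B)\Rightarrow\tau_{J_c}(h).$$

By the *Gaussian model* we mean (1) with $d=0$, $x_0=0$, and standard normal errors. In this model, the likelihood ratio of $c>0$ against the unit root is $\exp(-S_{c,T}/2)$, where

$$S_{c,T}=\frac{c^2}{T^2}\sum_{t=1}^{T-1}y_t^2+\frac cT\Big(y_T^2-\sum_{t=1}^T(\Delta y_t)^2\Big).\tag{2}$$

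The limiting form of (2) is $S_c(f)=c^2\int_0^1f(r)^2dr+c(f(1)^2-1)$. Let $s^*=s^*(c,\alpha)$ be the $\alpha$-quantile of $S_c(W)$. By the Neyman-Pearson lemma, the asymptotic power envelope at level $\alpha$ is

$$\Pi(c,\alpha)=P\big(S_c(J_c)\le s^*\big),$$

as in Elliott et al. (1996).

## 3 Recovering the series from the pseudo $t$-statistics

We say that one functional of the path *determines* another if there is a Borel set of Wiener measure one such that any two paths in this set that agree in the first functional also agree in the second. The law of $J_c$ is equivalent to that of $W$, so the same set serves under every local alternative.

Two symmetries have to be taken into account. All functionals above are unchanged if $f$ is replaced by $-f$. In addition, $V_f$ and $N_f$ are unchanged under the time reversal $f^\dagger(r)=f(1)-f(1-r)$.

The two ends of a path are described by the planar curve

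$$Z_f(h)=\big(f(h),\ f(1)-f(1-h)\big)^\top .$$

We drop the subscript if $f=W$. On $[0,1/2]$, $Z=(Z_1,Z_2)^\top$ is a planar Brownian motion. The integrated autocovariance function of the increments is the double Itô integral

$$A(h)=\iint_{0<t-s\le h}dW(s)\,dW(t),$$

which has a continuous version by Kolmogorov's criterion.

**Lemma 2.** *Let $0<b<1/2$.*

*(a) Almost surely, $N(h)=h^2+\int_0^h\big(2A(s)-|Z(s)|^2\big)ds$ for all $h\le b$.*

*(b) The function $N$ on $(0,b]$ determines $A$ and $|Z|$ on $(0,b]$.*

*(c) The function $\tau$ on $(0,b]$ determines $N$ and $D$ on $(0,b]$.*

Parts (b) and (c) are obtained by taking quadratic variations with respect to the blocklength. They yield the length of $Z$ but not its direction. To find the direction, we correlate the fluctuations of $A$ with products of fluctuations of $|Z|$.

**Lemma 3.** *Let $1/3<b<1/2$. The function $N$ on $(0,b]$ determines $Z$ on $[0,b]$, up to one overall change of sign and one overall exchange of the two coordinates.*

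The next lemma concerns the middle of the path. The competing path $g$ is not required to resemble a Brownian path.

**Lemma 4.** *Let $1/3<b<1/2$. For Wiener-almost every $f$, the only path $g$ with $Z_g=Z_f$ and $V_g=V_f$ on $(0,b]$ is $g=f$.*

Combining the three lemmas gives the first main result.

**Theorem 1.** *Let $1/3<b<1$.*

*(a) The variogram $V_f$ on $(0,b]$ determines $f$ up to sign and time reversal.*

*(b) The function $\tau_f$ on $(0,b]$ determines $f$ up to sign.*

Although the proof uses arbitrarily fine features of $\tau_f$, finitely many blocklengths suffice for any prescribed accuracy.

**Theorem 2.** *Let $1/3<b<1$, and let $h_1,h_2,\dots$ be dense in $(0,b)$. There are continuous maps $\mathcal R_n:\mathbb R^n\to C[0,1]$, which do not depend on $c$, on the trend, or on the error distribution, such that*

$$\hat Y_{n,T}=\mathcal R_n\big(\tau_T(\lfloor h_1T\rfloor),\dots,\tau_T(\lfloor h_nT\rfloor)\big)$$

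*has the following properties under Assumptions 1 and 2, for every $c\ge0$.*

*(a) For every $\epsilon>0$,*

$$\lim_{n\to\infty}\limsup_{T\to\infty}P\Big(\min\big\{\|\hat Y_{n,T}-Y_T\|_\infty,\ \|\hat Y_{n,T}+Y_T\|_\infty\big\}\ge\epsilon\Big)=0 .$$

*(b) For every $\bar c>0$ and $0<\alpha<1$, with $s^*=s^*(\bar c,\alpha)$,*

$$\lim_{n\to\infty}\limsup_{T\to\infty}\big|P\big(S_{\bar c}(\hat Y_{n,T})\le s^*\big)-P\big(S_{\bar c}(J_c)\le s^*\big)\big|=0 .$$

*In particular, in the Gaussian model, there are tests based on $\{\tau_T(B):B\le bT\}$ with asymptotic size $\alpha$ and asymptotic power $\Pi(\bar c,\alpha)$ at $c=\bar c$.*

Part (a) allows any continuous, sign-invariant functional of the normalized series to be approximated. This includes the limiting Dickey-Fuller statistics and the pooled statistics for all $h>b$. For example, Otto's statistic with $B=0.6T$ is asymptotically a function of those with $B\le0.34T$.

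## 4 Testing under shorter blocklengths

We now show that power is lost if $b<1/3$. It suffices to do so in the Gaussian model, since a test that is valid under Assumptions 1 and 2 is valid there. A bound for functions of the limit process alone would not exclude tests that exploit finite-sample details of the statistics. We therefore work at finite $T$.

Write $\xi_t=\Delta y_t$ for $1\le t\le T$ and $\xi_t=0$ otherwise, and let $\bar B=\lfloor bT\rfloor$. Let $\mathcal D_T(b)$ be the $\sigma$-field generated by

$$y_1,\dots,y_{\bar B},\qquad y_{T-\bar B},\dots,y_T,\qquad \gamma_l=\sum_t\xi_t\xi_{t+l},\quad 0\le l\le\bar B.\tag{3}$$

Each $\mathcal Y_{i,T}(B)$ is the sum over $1\le j\le T-B$ of one quadratic form in $\xi_{j+1},\dots,\xi_{j+B}$. The sum over all $j\in\mathbb Z$ is a linear combination of $\gamma_0,\dots,\gamma_{B-1}$, and the added terms involve only the first and the last $B$ increments. Hence $\mathcal Y_{1,T}(B)$, $\mathcal Y_{2,T}(B)$, and $\tau_T(B)$ are $\mathcal D_T(b)$-measurable for all $B\le bT$.

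For $b<1/3$, we construct a perturbation of the middle of the sample that changes the likelihood ratio but none of the quantities in (3). The main difficulty is to bound the perturbation and its derivatives uniformly in $T$. Gaussian integration by parts then gives a random variable that is unpredictable from $\mathcal D_T(b)$ but correlated with the optimal test.

**Lemma 5.** *Let $0<b<1/3$, fix $c>0$ in (2), and let the data follow the Gaussian model with a unit root. There are constants $C$ and $K_0$ such that, for every $K\ge K_0$ and all $T\ge T_0(K)$, there are random variables $H$ and $\chi\in[0,1]$ with the following properties:*

*(a) $E[H^2]\le CK^4$ and $P(\chi\ne1)\le CK^{-7}$.*

*(b) $E[H\mid\mathcal D_T(b)]=0$.*

*(c) $E[G(S_{c,T})H]=-c^2E[\chi\,G'(S_{c,T})]$ for every bounded Lipschitz function $G$.*

**Theorem 3.** *Let $0<b<1/3$.*

*(a) For every $c>0$ and $0<\alpha<1$, there is a $\delta>0$ such that, in the Gaussian model, every sequence of $\mathcal D_T(b)$-measurable tests $\varphi_T\in[0,1]$ with $\limsup_TE_0[\varphi_T]\le\alpha$ satisfies*

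$$\limsup_{T\to\infty}E_c[\varphi_T]\le\Pi(c,\alpha)-\delta .$$

*Here $E_c$ denotes the expectation under $\rho=1-c/T$.*

*(b) The pair $(V_f,D_f)$ on $(0,b]$ does not determine $f$ up to sign and time reversal. Hence neither $V_f$ nor $\tau_f$ does.*

Part (a) places no continuity condition on the tests. They may use every blocklength up to $bT$, all sample autocovariances of the differences up to that lag, and the observations at both ends of the sample.

## 5 Conclusion

One third of the sample is the critical blocklength for pooled unit root statistics. Above it, the $t$-statistics asymptotically retain the whole normalized series except for its sign. Below it, no way of combining them reaches the Gaussian power envelope at any local alternative.

These results describe the information in the statistics and do not provide a ready-made test. The maps $\mathcal R_n$ come from an existence argument without a rate of convergence, and the power loss in Theorem 3 is shown to be positive but is not evaluated. The boundary case $b=1/3$ remains open.

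## Appendix: Proofs

### A.1 Auxiliary results

For a Borel set $\mathcal S\subset\{(s,t):0<s<t\le1\}$ with area $|\mathcal S|$, let $Q(\mathcal S)=\iint_{\mathcal S}dW(s)dW(t)$. A family $\mathcal S_1,\dots,\mathcal S_n$ of disjoint, possibly empty, sets is called *thin* if every horizontal and vertical section of each set has length at most $1/n$.

**Lemma A.1.** *Let $(\mathcal S_k)$ and $(\mathcal S_k')$ be thin families, and let $\Delta_1,\dots,\Delta_n$ be increments of $W$ over disjoint intervals of length $1/n$. Then:*

*(a) $\sum_kQ(\mathcal S_k)Q(\mathcal S_k')$ has mean $\sum_k|\mathcal S_k\cap\mathcal S_k'|$ and variance $O(1/n)$.*

*(b) $E\big[(\sum_kQ(\mathcal S_k)\Delta_k)^2\big]=O(1/n)$.*

*Proof.* Write $Q_k=Q(\mathcal S_k)$ and $Q_k'=Q(\mathcal S_k')$. Their symmetrized kernels have squared Hilbert-Schmidt norm $O(1/n)$ and, by Schur's test, operator norm $O(1/n)$. The mean in (a) follows from the Itô isometry. Furthermore,

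$$Cov[Q_kQ_k',Q_lQ_l']=|\mathcal S_k\cap\mathcal S_l||\mathcal S_k'\cap\mathcal S_l'|+|\mathcal S_k\cap\mathcal S_l'||\mathcal S_k'\cap\mathcal S_l|+\operatorname{cum}(Q_k,Q_k',Q_l,Q_l').$$

Each set has area at most $1/n$, so by disjointness the first two terms sum over $k,l$ to $O(1/n)$. The cumulant is a fixed linear combination of traces of products of the four kernels. Bounding two factors in operator norm and two in Hilbert-Schmidt norm shows that it is $O(n^{-3})$, which gives (a).

For (b), we have $E[Q_k\Delta_kQ_l\Delta_l]=1_{\{k=l\}}|\mathcal S_k|/n+\operatorname{cum}(Q_k,Q_l,\Delta_k,\Delta_l)$. This cumulant is a combination of products of the two kernels, evaluated between two indicator functions of $L^2$ norm $n^{-1/2}$. It is again $O(n^{-3})$. ∎

The remaining auxiliary results make the count of equations and unknowns rigorous. Let $\mathcal F(\vartheta,\omega_0,C_0)$ be the class of entire functions $F$ of exponential type at most $\vartheta$ with

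$$|F(\omega)|\le C_0(1+|\omega-\omega_0|)^5,\qquad\omega\in\mathbb R .$$

A *window* of length $w$ at $\omega_0$ is one of the intervals $I=\omega_0\pm[w,2w]$, where $w\in\{1,2,4,\dots\}$. We call $F$ *$\eta$-regular* on $I$ if $\int_I\log|F(\omega)|d\omega\ge-\eta w^2$.

**Lemma A.2.** *For all $C_0$ and $\eta>0$, there is an $n_0$ such that every $F\in\mathcal F(1,\omega_0,C_0)$ with $|F(\omega_0)|\ge1/C_0$ is $\eta$-regular on all but at most $n_0$ windows at $\omega_0$.*

*Proof.* We may take $\omega_0=0$. An entire function of type at most one with polynomial growth on $\mathbb R$ satisfies, for nonreal $z$,

$$\log|F(z)|\le|\operatorname{Im}z|+\frac1\pi\int\frac{|\operatorname{Im}z|\,\log|F(\omega)|}{|z-\omega|^2}d\omega\tag{A.1}$$

(Koosis 1988, Chapter III). Hence the functions in question are locally uniformly bounded. No locally uniform limit of them vanishes identically, because $|F(0)|\ge1/C_0$. By Montel's theorem, $\max_{1\le y\le2}|F(\mathrm iy)|$ is therefore bounded away from zero, uniformly in $F$. Applying (A.1) at the maximizer gives

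$$\int\frac{\max\{-\log|F(\omega)|,0\}}{1+\omega^2}d\omega\le C .$$

The windows have disjoint interiors, and each irregular window contributes at least $\eta/5$ to this integral. ∎

For $0<\varepsilon\le1/2$ and even $k\ge8$, let

$$\Lambda(\omega)=\Big(\frac{\sin(\varepsilon\omega/k)}{\varepsilon\omega/k}\Big)^k .$$

This function has exponential type $\varepsilon$, and $0\le\Lambda\le1$ on $\mathbb R$. Let $F\in\mathcal F(\vartheta,\omega_0,C_0)$ and $\vartheta'\ge\vartheta+\varepsilon$. Shannon's sampling theorem, applied to the square-integrable function $F(\cdot)\Lambda(\omega-\cdot)$, yields

$$|F(\omega)|\le\sum_{n\in\mathbb Z}|F(\pi n/\vartheta')|\,\Lambda(\omega-\pi n/\vartheta').\tag{A.2}$$

Given a window $I$ of large length $w$, we take for $k$ the largest even integer not exceeding $\varepsilon^2w/e$, and we define the filter

$$\Psi(\omega)=\frac{\int_I\Lambda(\omega-\omega')d\omega'}{\int_{\mathbb R}\Lambda(\omega')d\omega'},\qquad\psi(s)=\int\Psi(\omega)e^{\mathrm i\omega s}d\omega .$$

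The function $\psi$ is twice continuously differentiable and vanishes for $|s|\ge\varepsilon$. For large $w$, we have $\int\Lambda\ge1$ and

$$\Lambda(\omega)\le e^{-k}\Big(\frac{\varepsilon w}{|\omega|}\Big)^k\ \text{ if }|\omega|\ge\varepsilon w,\qquad
\Psi(\omega)\le we^{-k}\Big(\frac{\varepsilon w}{\operatorname{dist}(\omega,I)}\Big)^k\ \text{ if }\operatorname{dist}(\omega,I)\ge\varepsilon w.\tag{A.3}$$

Moreover, $0\le\Psi\le1$ on $\mathbb R$, and $\Psi\ge1/3$ on $I$ by (A.3) and the symmetry of $\Lambda$.

Let $\xi(ds)$ be real Gaussian white noise on $\mathbb R$ with variance measure $\mu$. We allow two choices. Either $\mu$ gives mass $1/T$ to each point $s_t=t/T-1/2$, $t\in\mathbb Z$, or $\mu$ is the Lebesgue measure, in which case we put $T=\infty$. Define

$$X(\omega)=\int_{(-1/2,1/2]}e^{-\mathrm i\omega s}\xi(ds),\qquad
\zeta_F(r)=\int F(\omega)X(\omega)\Psi(\omega)e^{\mathrm i\omega r}d\omega,$$

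$$\tilde\zeta_F(r)=\int\Big(2\operatorname{Re}\big(F(\omega)X(\omega)\big)-|F(\omega)|^2\Big)\Psi(\omega)e^{\mathrm i\omega r}d\omega .$$

**Lemma A.3.** *Let $0<b<1/2$, $b\ne1/3$, and $m=1-2b$. There are $\varepsilon,\eta>0$, depending only on $b$, with the following property. For every $C_0$, there is a $w_0$, independent of $T$ and $\omega_0$, such that for each window $I\subset[w,\pi T-w]$ at $\omega_0$ of length $w\ge w_0$, the following holds outside an event of probability at most $\exp(-\eta w^2)$:*

*(a) If $b>1/3$, every $F\in\mathcal F(m/2,\omega_0,C_0)$ that is $\eta$-regular on $I$ satisfies $\max_{|r|\le b-\varepsilon}|\tilde\zeta_F(r)|>e^{-w}$.*

*(b) If $b<1/3$, every $F\in\mathcal F(b,\omega_0,C_0)$ that is real on $\mathbb R$ and $\eta$-regular on $I$ satisfies $\max_{|r|\le m/2-\varepsilon}|\zeta_F(r)|>e^{-w}$.*

*Proof.* We compare an entropy bound in the manner of Kolmogorov and Tikhomirov (1959) with a small-ball probability. Such a comparison is familiar from finite-dimensional embedding theorems (Sauer et al. 1991).

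Let $\vartheta=m/2$ in case (a) and $\vartheta=b$ in case (b). In both cases, the range of $r$ is $|r|\le1/2-\vartheta-\varepsilon$. "The statistic" refers to $\tilde\zeta_F$ in case (a) and to $\zeta_F$ in case (b). Put

$$p_1=\frac{(\min\{b,m\}+2\varepsilon)(1+4\varepsilon)w}{\pi}+2,\qquad p_2=\frac{(\max\{b,m\}-2\varepsilon)w}{\pi}-2 .$$

Choose $\varepsilon$ so small that $p_2-p_1\ge|b-m|w/4$ for large $w$, and let $\eta=\varepsilon^2|b-m|/50$. Let $I_1$ and $I_2$ be the $\varepsilon w$- and $2\varepsilon w$-neighborhoods of $I$. The constants below depend only on $b$ and $C_0$.

*Step 1: The unknowns.* Divide the functions under consideration into cells by rounding the real and imaginary parts of their values at the nodes $\pi n/(\vartheta+\varepsilon)\in I_2$ to multiples of $e^{-k}$. There are at most $(\vartheta+\varepsilon)(1+4\varepsilon)w/\pi+1$ nodes. Each carries two real numbers in case (a) and one in case (b). Thus there are at most $(w^Ce^k)^{p_1}$ nonempty cells. Fix one representative in each.

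If $F_1$ and $F_2$ lie in the same cell, then (A.2) and (A.3) give $|F_1-F_2|\le w^Ce^{-k}$ on $I_1$. Using the bound for $\Psi$ outside $I_1$, we obtain

$$|F_1(\omega)-F_2(\omega)|\,\Psi(\omega)\le w^Ce^{-k}(1+|\omega-\omega_0|)^{-7},\qquad\omega\in\mathbb R .$$

Consequently, their statistics differ by at most $w^Ce^{-k}$, for all $r$, on the event

$$\int|X(\omega)|(1+|\omega-\omega_0|)^{-2}d\omega\le w^2.\tag{A.4}$$

Since $X(\omega)$ is centered Gaussian with $E|X(\omega)|^2=1$, we have $E\exp(|X(\omega)|^2/4)\le\sqrt2$. By Jensen's and Markov's inequalities, (A.4) fails with probability at most $\sqrt2\exp(-w^4/16)$.

*Step 2: The equations.* Fix a representative $F$. By the Paley-Wiener theorem, the kernel $\mathcal G(s)=\int F(\omega)\Psi(\omega)e^{\mathrm i\omega s}d\omega$ vanishes for $|s|\ge\vartheta+\varepsilon$. For $r$ in the stated range, the restriction to $(-1/2,1/2]$ therefore has no effect, and

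$$\zeta_F(r)=\int_{\mathbb R}\mathcal G(r-s)\,\xi(ds).$$

Define $\zeta^+(r)$ in the same way, but with the integral in $\mathcal G$ restricted to $I_1$.

For functions whose spectra lie in a common interval of length at most $2\pi T$, the inner products of $L^2(\mu)$ and $L^2(\mathbb R)$ coincide. Splitting $\mathbb R\setminus I_1$ into unit intervals and applying the triangle inequality and (A.3), we find $E|\zeta_F(r)-\zeta^+(r)|^2\le w^Ce^{-2k}$. Let $r_j=2\pi j/w$, $j\in\mathbb Z$, run through the range of $r$, and let $n\le w$ be the number of these points. The Gaussian tail bound gives

$$P\Big(\max_j|\zeta_F(r_j)-\zeta^+(r_j)|>w^Ce^{-k}\Big)\le e^{-w^3}.\tag{A.5}$$

Because $I_1\subset(0,\pi T)$, we have $E[\zeta^+(r_j)\zeta^+(r_l)]=0$. Hence $(\zeta^+(r_j))_j$ is a circular complex Gaussian vector with covariance matrix

$$\Sigma_{jl}=2\pi\int_{I_1}|F(\omega)\Psi(\omega)|^2e^{2\pi\mathrm i\omega(j-l)/w}d\omega .$$

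This matrix has norm at most $w^C$. It dominates the Toeplitz matrix with entries $w^{-1}\int_I|F(\omega)|^2e^{2\pi\mathrm i\omega(j-l)/w}d\omega$. The determinant of the latter is a product of $n$ prediction error variances. By the Kolmogorov-Szegő formula, each is at least $\exp(w^{-1}\int_I\log|F|^2)\ge e^{-2\eta w}$. Thus $\det\Sigma\ge e^{-2\eta w^2}$.

Viewed in $\mathbb R^{2n}$, the vector has a covariance matrix with determinant $4^{-n}(\det\Sigma)^2$. By Cauchy's interlacing theorem, its orthogonal projection on any subspace has a covariance determinant of at least $4^{-n}e^{-4\eta w^2}w^{-2Cn}$. The density of the projection is therefore bounded by

$$\exp\big(2\eta w^2+O(w\log w)\big).\tag{A.6}$$

In case (b), we use the whole vector, which has dimension $2n\ge p_2$. In case (a), $\tilde\zeta_F(r_j)$ equals $\zeta_F(r_j)+\overline{\zeta_F(r_{-j})}$ minus a constant. The map $(z_j)_j\mapsto((z_j+\bar z_{-j})/2)_j$ is an orthogonal projection of $\mathbb R^{2n}$ with rank $n\ge p_2$. In both cases, (A.5) and (A.6) show that the statistic is bounded by $w^Ce^{-k}$ at all $r_j$ with probability at most

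$$\exp\big(-kp_2+2\eta w^2+O(w\log w)\big)+e^{-w^3}.$$

*Step 3: Comparison.* Suppose that (A.4) holds and some $F$ violates the assertion. Since $k\le w$, the statistic of its representative is bounded by $w^Ce^{-k}$. Summing over the cells, the probability of a violation is at most

$$\exp\big(-k(p_2-p_1)+2\eta w^2+O(w\log w)\big)+e^{-w^3/2}.$$

As $k(p_2-p_1)\ge(1-o(1))\varepsilon^2|b-m|w^2/(4e)\ge4\eta w^2$ for large $w$, the assertion follows. ∎

### A.2 Proof of Lemma 1

The trend is bounded, so $Y_T\Rightarrow J_c$ by the local-to-unity invariance principle (Phillips 1987). Since $\sum_t(\Delta d_t)^2=O(1)$ and $\max_t|x_t|=O_P(\sqrt T)$, we have $\sum_t(\Delta y_t-u_t)^2=O_P(1)$. Hence $T^{-1}\sum_{t\le rT}(\Delta y_t)^2\to\sigma^2r$ in probability, uniformly in $r$. The assertion follows from the continuous mapping theorem and the identity

$$2\sum_{t=2}^B\Delta y_{t+j}(y_{t+j-1}-y_j)=(y_{j+B}-y_j)^2-\sum_{t=1}^B(\Delta y_{t+j})^2 .\qquad∎$$

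### A.3 Proof of Lemma 2

*(a):* Extend $W$ by constants outside $[0,1]$. By Itô's formula, $(W(r+h)-W(r))^2$ is the length of $[r,r+h]\cap[0,1]$ plus $2\iint_{r<s<t\le r+h}dW(s)dW(t)$. Integrating over $r\in\mathbb R$ and using the stochastic Fubini theorem gives

$$V(h)+\int_0^h|Z(s)|^2ds=h+2\int_0^hA(s)\,ds .$$

Both sides are continuous in $h$, which proves (a).

*(b):* Let $[\cdot]$ denote the quadratic variation along the dyadic partitions. The increments of $A$ on a grid of mesh $1/n$ are $Q(\mathcal S_k)$ for the thin family

$$\mathcal S_k=\{(s,t):(k-1)/n<t-s\le k/n\}.\tag{A.7}$$

Lemma A.1 and the Borel-Cantelli lemma show that, almost surely, $d[A]=(1-h)dh$ and $[A,Z_1]=[A,Z_2]=0$. Also, $d[Z_1]=d[Z_2]=dh$ and $[Z_1,Z_2]=0$ on $[0,b]$.

We use the pathwise chain rule of Föllmer (1981). In the present setting, it says that a $C^1$ function $\Phi$ of $(A,Z_1,Z_2)$ and of further arguments that are $C^1$ in $h$ satisfies

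$$\frac{d[\Phi]}{dh}=(1-h)(\partial_A\Phi)^2+(\partial_{Z_1}\Phi)^2+(\partial_{Z_2}\Phi)^2.\tag{A.8}$$

By (a), $N'=2h+2A-|Z|^2$, so that $d[N']/dh=4(1-h+|Z|^2)$. This determines $|Z|$, and $N'$ then determines $A$.

*(c):* Almost surely, $D>0$ on $(0,b]$. Differentiation gives

$$D'(h)=V(h)-\int_0^h\big(Z_2(h)-Z_2(s)\big)^2ds,\qquad
\tau'=\frac1{2\sqrt{hD}}\Big(N'-\frac N{2h}-\frac{ND'}{2D}\Big).$$

Thus $\tau'$ is a smooth function of $(A,Z_1,Z_2)$ and of the $C^1$ functions $h$, $N$, $D$, $\int_0^hZ_2$, and $\int_0^hZ_2^2$. Its gradient with respect to $(A,Z_1,Z_2)$ is $(hD)^{-1/2}(1,-Z_1,-U)$, where

$$U=Z_2-\frac N{2D}\Big(hZ_2-\int_0^hZ_2(s)ds\Big),\qquad
\kappa:=\frac{\partial U}{\partial Z_2}=1-\frac{hN}{2D}=1-\frac{h^{3/2}\tau}{\sqrt D}.$$

Note that $\kappa$ is $C^1$ in $h$. Define $q_1=d[\tau']/dh$ and $q_{n+1}=d[q_n]/dh$ on $(0,b)$. All these functions are determined by $\tau$. From (A.8) and induction,

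$$q_1=\frac{1-h+Z_1^2+U^2}{hD},\qquad
q_n=\frac14\Big(\frac4{hD}\Big)^{2^{n-1}}\big(Z_1^2+\kappa^{2^n-2}U^2\big),\quad n\ge2 .$$

Therefore

$$\lim_{n\to\infty}q_n^{2^{-n}}=\frac2{\sqrt{hD}}\max\Big\{1,\Big|1-\frac{h^{3/2}\tau}{\sqrt D}\Big|\Big\}\tag{A.9}$$

on the open set $\{Z_1\ne0\}\cap(\{U\ne0\}\cup\{|\kappa|<1\})$. This set is dense, because $d[Z_1]=dh$ and $d[U]=\kappa^2dh$.

For every real $a$, the map $z\mapsto z\max\{1,|1-az|\}$ is strictly increasing on $(0,\infty)$. If two paths have the same $\tau$, it follows from (A.9) that their functions $D$ agree on the intersection of two open dense sets. By continuity, they agree on $(0,b]$, and so do their functions $N=2\tau\sqrt{hD}$. ∎

### A.4 Proof of Lemma 3

Planar Brownian motion does not return to the origin, so $e=Z/|Z|$ is continuous on $(0,b]$. By Itô's formula,

$$\beta(h):=\int_0^he(s)^\top dZ(s)=|Z(h)|-\int_0^h\frac{ds}{2|Z(s)|}.$$

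Hence $N$ determines both $A$ and $\beta$, by Lemma 2(b).

Let $I,I'\subset(0,b)$ be disjoint closed intervals with dyadic endpoints, with $I$ to the left of $I'$. Let $n$ run through the powers of two, and let $\Delta_i$ denote the increment over the cell $((i-1)/n,i/n]$. For processes $X_1,X_2$, put

$$\mathcal T_n^-(X_1,X_2)=\sum_{i,j}\Delta_iX_1\,\Delta_jX_2\,\Delta_{j-i}A,\qquad
\mathcal T_n^+(X_1,X_2)=\sum_{i,j}\Delta_iX_1\,\Delta_jX_2\,\Delta_{n+1-i-j}A,$$

where $i$ and $j$ run over the cells in $I$ and $I'$, respectively. Let $M$ be the $2\times2$ matrix that exchanges the coordinates. We claim that, in probability,

$$\mathcal T_n^-(\beta,\beta)\to\frac12\int_I\!\int_{I'}e(s)^\top e(t)\,dt\,ds,\qquad
\mathcal T_n^+(\beta,\beta)\to\frac12\int_I\!\int_{I'}e(s)^\top Me(t)\,dt\,ds.\tag{A.10}$$

First, let $X_1,X_2\in\{Z_1,Z_2\}$. We have $\Delta_iZ_1=\Delta_iW$ and $\Delta_iZ_2=\Delta_{n+1-i}W$. Collecting the terms that contain $\Delta_kA$ brings each sum into the form of Lemma A.1(a). Here $\mathcal S_k$ is the strip (A.7), and $\mathcal S_k'$ is a union of grid squares, with at most one in each row and column.

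For $\mathcal T_n^-(Z_1,Z_1)$, $\mathcal T_n^-(Z_2,Z_2)$, $\mathcal T_n^+(Z_1,Z_2)$, and $\mathcal T_n^+(Z_2,Z_1)$, exactly half of each square of $\mathcal S_k'$ lies in $\mathcal S_k$. These four sums converge to $|I||I'|/2$. In the other four cases, the squares lie on an antidiagonal, and at most two of them meet $\mathcal S_k$. These sums converge to zero. By bilinearity, (A.10) holds if $e$ is replaced, in the limits and in the definition of $\beta$, by its left-endpoint step approximation on a fixed dyadic grid.

To control the approximation error, let $X_a=\int\phi_a^\top dZ$, $a=1,2$, where the $\phi_a$ are bounded and predictable for the filtration of $Z$. The products $\Delta_iX_1\Delta_jX_2$ that multiply a given $\Delta_kA$ have $i<j$ and distinct $j$, so they are orthogonal. Moreover, $\sum_kE[(\Delta_kA)^2]\le1$. The Cauchy-Schwarz, Burkholder, and Minkowski inequalities give

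$$\big(E|\mathcal T_n^\pm(X_1,X_2)|\big)^2\le\sum_{i,j}E\big[(\Delta_iX_1)^2(\Delta_jX_2)^2\big]
\le C\int_I\big(E|\phi_1(s)|^4\big)^{1/2}ds\int_{I'}\big(E|\phi_2(t)|^4\big)^{1/2}dt .$$

By bounded convergence, the approximation error tends to zero as the fixed grid is refined, uniformly in $n$. This proves (A.10). Along a subsequence, the convergence holds almost surely for all pairs $I,I'$ at once.

The sum $\mathcal T_n^-$ uses $A$ only on $[0,b]$. So does $\mathcal T_n^+$, provided that $s+t>1-b$ on $I\times I'$. Such a rectangle exists because $2b>1-b$.

Now let $f$ and $g$ be paths outside the exceptional null sets with $N_f=N_g$ on $(0,b]$. By (A.10) and continuity, $e_f(s)^\top e_f(t)=e_g(s)^\top e_g(t)$ for all $s,t\in(0,b)$. Almost surely, the values of $e$ on any interval span $\mathbb R^2$. Thus $e_g=Oe_f$ for a constant orthogonal matrix $O$. The second limit in (A.10) gives $e_f(s)^\top(O^\top MO-M)e_f(t)=0$ on a rectangle, so that $O^\top MO=M$. Since $M$ has distinct eigenvalues, $O$ is plus or minus the identity, or $\pm M$. Finally, $|Z_g|=|Z_f|$ implies $Z_g=OZ_f$. ∎

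### A.5 Proof of Lemma 4

Let $X(\omega)=\int_0^1e^{-\mathrm i\omega(s-1/2)}df(s)$, defined by integration by parts. Under the Wiener measure, this is the process in Lemma A.3 with $T=\infty$. By the Borel-Cantelli lemma, almost every $f$ has the following property: for all rational $\omega_0\ge0$ and all integers $C_0$, assertion (a) of Lemma A.3 holds for all sufficiently long windows $\omega_0+[w,2w]$. Fix such an $f$, and let $g$ be as in the statement.

Extend both paths by constants. The difference $\delta=f-g$ is zero on $(-\infty,b]$ and constant on $[1-b,\infty)$. Hence

$$F(\omega)=\int_b^{1-b}e^{\mathrm i\omega(s-1/2)}d\delta(s)$$

is entire of type at most $m/2$, and $|F(\omega)|\le C(1+|\omega|)$ on $\mathbb R$. The function $\mathcal E=2\operatorname{Re}(FX)-|F|^2$ is even. By Plancherel's theorem, $\mathcal E(\omega)/(1+\omega^2)$ is integrable.

For $h\le b$, the function $r\mapsto\delta(r+h)-\delta(r)$ vanishes outside $[0,1-h]$. The integral that defines $V_f(h)-V_g(h)$ may thus be extended to $\mathbb R$, and Plancherel's theorem gives

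$$0=V_f(h)-V_g(h)=\frac1{2\pi}\int\mathcal E(\omega)\frac{2(1-\cos\omega h)}{\omega^2}d\omega.\tag{A.11}$$

If $\phi$ is an even $C^2$ function that vanishes outside $(-b,b)$, two integrations by parts show that

$$\int_0^b\phi''(h)\frac{2(1-\cos\omega h)}{\omega^2}dh=\int_{\mathbb R}\phi(t)e^{-\mathrm i\omega t}dt .$$

Take any sufficiently long window and $|r|\le b-\varepsilon$, and let $\phi(t)=\psi(r+t)+\psi(r-t)$. Multiplying (A.11) by $\phi''(h)$ and integrating over $h$ yields $\tilde\zeta_F(r)=0$.

Suppose that $F$ is not identically zero. Choose a rational $\omega_0\ge0$ with $F(\omega_0)\ne0$, and choose $C_0$ so large that Lemma A.2 applies. Then $F$ is $\eta$-regular on all sufficiently long windows at $\omega_0$, which contradicts the choice of $f$. Hence $F=0$, so that $\delta$ is constant and $g=f$. ∎

### A.6 Proof of Theorem 1

We may assume that $b<1/2$. The values $D_f'(b)$ and $D_{f^\dagger}'(b)$ differ by

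$$\int_0^b\big(Z_1(b)-Z_1(s)\big)^2ds-\int_0^b\big(Z_2(b)-Z_2(s)\big)^2ds.\tag{A.12}$$

For any $0<b<1/2$, the two integrals are independent and have continuous distributions, so (A.12) is almost surely nonzero. Take a Borel set of full measure on which this holds, on which $f(1)\ne0$, and on which Lemmas 2 to 4 apply. Let $\Omega_0$ be its intersection with its images under $f\mapsto-f$ and $f\mapsto\pm f^\dagger$.

Let $f,g\in\Omega_0$ with $V_f=V_g$ on $(0,b]$. Time reversal exchanges the coordinates of $Z_f$. By Lemma 3, there is thus an $\tilde f\in\{\pm f,\pm f^\dagger\}$ with $Z_{\tilde f}=Z_g$ on $[0,b]$. Since $V_{\tilde f}=V_f$, Lemma 4 gives $g=\tilde f$, which proves (a).

If $\tau_f=\tau_g$ on $(0,b]$, then Lemma 2(c) gives $V_f=V_g$ and $D_f=D_g$ on this interval. By (a) and (A.12), we have $g=\pm f$. ∎

### A.7 Proof of Theorem 2

The function $\tau_f$ is continuous. By Theorem 1, the Borel map $f\mapsto(\tau_f(h_i))_{i\ge1}$ is therefore injective on $\{f\in\Omega_0:f(1)>0\}$. By the Lusin-Souslin theorem, an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. Hence $\operatorname{sign}(W(1))W$ is almost surely a Borel function of $(\tau_W(h_i))_{i\ge1}$.

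A Borel map from $\mathbb R^{\mathbb N}$ to a separable Banach space is, under any probability measure, a limit in probability of continuous functions of finitely many coordinates. We thus obtain continuous maps $\mathcal R_n$ with

$$\big\|\mathcal R_n(\tau_W(h_1),\dots,\tau_W(h_n))-\operatorname{sign}(W(1))W\big\|_\infty\to0$$

in probability. By absolute continuity, the same holds with $J_c$ in place of $W$. Part (a) follows by applying Lemma 1 and the portmanteau theorem for fixed $n$, and then letting $n\to\infty$.

The functional $S_{\bar c}$ is sign-invariant and uniformly continuous on bounded sets, and $S_{\bar c}(J_c)$ has a continuous distribution. Hence (a) implies the limit in (b). For the last assertion, let $n=n_T\to\infty$ slowly enough that the rejection probabilities converge under both $c=0$ and $c=\bar c$. ∎

### A.8 Proof of Lemma 5

The vector $\xi=(\xi_1,\dots,\xi_T)$ is standard normal, and $\partial_t$ denotes the derivative with respect to $\xi_t$. Fix $b_1\in(b,1/3)$, put $m=1-2b_1$, and let $T$ be so large that $\bar B+2<b_1T$. We apply Lemma A.3 with $b_1$ in place of $b$ and with $X(\omega)=T^{-1/2}\sum_t\xi_te^{-\mathrm i\omega s_t}$. Constants do not depend on $T$, $K$, or the index $j$ below.

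*Step 1: Reduction to a linear equation.* Let $\mathcal V$ be the space of real sequences $v$ with $v_t=0$ unless $|s_t|\le m/2$. For $v\in\mathcal V$, define

$$(\mathcal Lv)_l=T^{-1/2}\sum_tv_t(\xi_{t+l}+\xi_{t-l}),\qquad\ddot v_t=T^{3/2}(v_{t+1}-2v_t+v_{t-1}).$$

Consider derivatives with respect to $\xi$ in the direction $\ddot v$. The derivative of $y_t$ is $T^{3/2}(v_{t+1}-v_t)$, which vanishes for $t\le\bar B$ and for $t\ge T-\bar B$. By summation by parts, the derivatives of $\gamma_l$ and of $T^{-2}\sum_{t<T}y_t^2$ are

$$T^2\big((\mathcal Lv)_{l+1}-2(\mathcal Lv)_l+(\mathcal Lv)_{l-1}\big)\qquad\text{and}\qquad-(\mathcal Lv)_0,$$

respectively. Suppose now that

$$(\mathcal Lv)_l=1\quad\text{for all }|l|\le\bar B+1.\tag{A.13}$$

Then all quantities in (3) have derivative zero in the direction $\ddot v$, and $S_{c,T}$ has derivative $-c^2$.

*Step 2: Approximate solutions at each frequency.* Let $\hat v(\omega)=T^{-1}\sum_tv_te^{-\mathrm i\omega s_t}$. Discrete Fourier inversion on $2T$ points gives, for $|l|\le T$,

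$$(\mathcal Lv)_l=\sum_{i=0}^T\ell_i(v)\cos(\pi il/T),$$

where $\ell_i(v)=\operatorname{Re}\big(\overline{\hat v(\pi i)}X(\pi i)\big)$ for $i\in\{0,T\}$, and $\ell_i(v)$ is twice this expression otherwise. For each $0\le j\le T$, we equip $\mathbb R^{T+1}$ and $\mathcal V$ with the Hilbert norms

$$\|z\|_j^2=\sum_{i=0}^Tz_i^2(1+|i-j|)^{10},\qquad\|v\|_j^2=\sum_{i=0}^T|\hat v(\pi i)|^2(1+|i-j|)^{10}.$$

Parseval's identity and the inequality $1+i\le(1+j)(1+|i-j|)$ imply that

$$|\ddot v|\le\pi^2(1+j)^2\|v\|_j.\tag{A.14}$$

Let $\mathcal N$ be the subspace of all $z$ with $\sum_iz_i\cos(\pi il/T)=0$ for $|l|\le\bar B+1$. Let $\mathsf P_j$ be the projection on its orthogonal complement with respect to $\|\cdot\|_j$. Put $L_jv=\mathsf P_j\ell(v)$, and let $L_j^*$ be the adjoint for the norms with index $j$. Since $|\partial_tX(\omega)|=T^{-1/2}$, the operator norm of $\partial_tL_j$ is at most $2T^{-1/2}$.

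Let $\mathbf e_j$ be the $j$-th unit vector, let $\lambda_j=1/(K(1+j))$, and define the ridge solution and its residual by

$$v^{(j)}=L_j^*(\lambda_j^2+L_jL_j^*)^{-1}\mathsf P_j\mathbf e_j,\qquad
z^{(j)}=\mathsf P_j\mathbf e_j-L_jv^{(j)}=\lambda_j^2(\lambda_j^2+L_jL_j^*)^{-1}\mathsf P_j\mathbf e_j .$$

The vector $\mathbf e_j-\ell(v^{(j)})-z^{(j)}$ lies in $\mathcal N$, which means that

$$\cos(\pi jl/T)=(\mathcal Lv^{(j)})_l+\sum_iz_i^{(j)}\cos(\pi il/T),\qquad|l|\le\bar B+1.\tag{A.15}$$

For any operator $L$, we have $\|(\lambda^2+LL^*)^{-1}\|\le\lambda^{-2}$ and $\|L^*(\lambda^2+LL^*)^{-1}\|\le1/(2\lambda)$, as well as $\|L^*(\lambda^2+LL^*)^{-1}L\|\le1$. Together with the product rule, these bounds yield

$$\|v^{(j)}\|_j\le\lambda_j^{-1},\qquad\|\partial_tv^{(j)}\|_j\le C\lambda_j^{-2}T^{-1/2},\qquad\|\partial_tz^{(j)}\|_j\le C\lambda_j^{-1}T^{-1/2}.\tag{A.16}$$

*Step 3: The residuals are small.* We show that, for $K\ge K_0$, $T\ge T_0(K)$, and all $j$,

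$$P\big(\|z^{(j)}\|_j>1/8\big)\le\lambda_j^7.\tag{A.17}$$

Write $z=z^{(j)}$, and suppose that $\|z\|_j>1/8$. We have $\|z\|_j\le1$ and $\mathsf P_j\mathbf e_j=z+\lambda_j^{-2}L_jL_j^*z$. Taking the inner product with $z$ gives $z_j=\|z\|_j^2+\lambda_j^{-2}\|L_j^*z\|_j^2$. Since $z_j\le1$, it follows that

$$z_j\ge1/64,\qquad\|L_j^*z\|_j\le\lambda_j .$$

As $z$ is orthogonal to $\mathcal N$, there are real coefficients $\phi_l$ such that

$$F(\omega)=\sum_{l=0}^{\bar B+1}\phi_l\cos(\omega l/T)\quad\text{satisfies}\quad F(\pi i)=z_i(1+|i-j|)^{10},\quad0\le i\le T .$$

In particular, $F(\pi j)\ge1/64$, and $|F(\pi i)|\le(1+|i-j|)^5$ for $0\le i\le T$. The latter bound extends to all integers $i$, because $F$ is even and $2\pi T$-periodic, and

$$|\pm i+2Tn-j|\ge|i-j|\qquad\text{for }0\le i,j\le T,\ n\in\mathbb Z.\tag{A.18}$$

Applying (A.2) with $\vartheta'=1$, $\varepsilon=1/2$, and $k=8$ shows that $F\in\mathcal F(b_1,\pi j,C_0)$ for an absolute constant $C_0\ge64$.

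From here on, $\varepsilon$ and $\eta$ are those of Lemma A.3. Take a window at $\pi j$ of large length $w$. Let $|r|\le m/2-\varepsilon$ and $v_t=\psi(r-s_t)$. The real and imaginary parts of $v$ belong to $\mathcal V$. By Poisson summation, their transforms at $\omega$ are bounded by $2\pi\sum_{n,\pm}\Psi(\pm\omega+2\pi Tn)$. By (A.18) and (A.3), their norms $\|\cdot\|_j$ are at most

$$C\sum_{i\in\mathbb Z}\Psi(\pi i)(1+|i-j|)^5\le w^C .$$

Extending all maps linearly to complex $v$, we obtain from the definitions that

$$2\zeta_F(r)=\sum_l\phi_l(\mathcal Lv)_l=\sum_i\ell_i(v)F(\pi i)=\langle L_jv,z\rangle_j=\langle v,L_j^*z\rangle_j .$$

Thus $|\zeta_F(r)|\le\lambda_jw^C$. This is at most $e^{-w}$ if $w$ is large and $w\le\frac12\log(1/\lambda_j)$.

Let $n_0$ be as in Lemma A.2, and let $w$ run through the $n_0+1$ largest powers of two not exceeding $\frac12\log(1/\lambda_j)$. They are all large if $K_0$ is large. Take the windows to the right of $\pi j$ if $j\le T/2$, and to the left otherwise. They lie in $[w,\pi T-w]$ for $T\ge T_0(K)$. By Lemma A.2, $F$ is $\eta$-regular on one of them, so assertion (b) of Lemma A.3 fails for this window. The probability of such a failure is at most

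$$(n_0+1)\exp\big(-\eta\,4^{-n_0-2}\log^2\lambda_j\big),$$

which implies (A.17) if $K_0$ is large.

*Step 4: An exact solution.* Let $\chi=\chi_0(\max_j\|z^{(j)}\|_j)$, where $\chi_0$ equals one on $[0,1/8]$, equals zero on $[1/4,\infty)$, and is linear in between. By (A.17), $P(\chi\ne1)\le CK^{-7}$. By (A.16) and (A.17),

$$E|\nabla\chi|^2\le C\sum_j\lambda_j^{-2}P\big(\|z^{(j)}\|_j>1/8\big)\le C.\tag{A.19}$$

Consider the set on which $\max_j\|z^{(j)}\|_j\le1/4$. Let $\Gamma$ be the matrix with rows $z^{(j)}$. For a row vector $a$, write $|a|_q=\sum_i|a_i|(1+i)^q$. The Cauchy-Schwarz inequality gives $\sum_i|z_i|(1+|i-j|)^4\le2\|z\|_j$ for every $z$. With (A.16), it follows that

$$|a\Gamma|_q\le\tfrac12|a|_q\quad\text{for }q=3,4,\qquad|a\,\partial_t\Gamma|_3\le CKT^{-1/2}|a|_4 .$$

We can therefore define $a=\mathbf e_0^\top(\mathrm{Id}-\Gamma)^{-1}$. Since $\partial_ta=a(\partial_t\Gamma)(\mathrm{Id}-\Gamma)^{-1}$, we have $|a|_4\le2$ and $|\partial_ta|_3\le CKT^{-1/2}$.

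Put $v=\sum_ja_jv^{(j)}$. Multiplying (A.15) by $a_j$, summing over $j$, and using $a-a\Gamma=\mathbf e_0^\top$ shows that $v$ solves (A.13). From (A.14) and (A.16),

$$|\ddot v|\le CK|a|_3\le CK,\qquad
|\partial_t\ddot v|\le CK|\partial_ta|_3+CK^2T^{-1/2}|a|_4\le CK^2T^{-1/2}.$$

Let $\nu=\chi\ddot v$, with $\nu=0$ where $\chi=0$. This is a bounded Lipschitz vector field on $\mathbb R^T$. By the last display and (A.19), $E|\nu|^2+\sum_tE|\partial_t\nu|^2\le CK^4$.

*Step 5: Integration by parts.* Define $H=\sum_t(\nu_t\xi_t-\partial_t\nu_t)$. The Gaussian divergence satisfies

$$E[H^2]\le E|\nu|^2+\sum_tE|\partial_t\nu|^2,\qquad E[\Phi(\xi)H]=E[\nu^\top\nabla\Phi(\xi)]$$

for every bounded, locally Lipschitz $\Phi$ with a square-integrable gradient (Nualart 2006, Section 1.3). The inequality completes the proof of (a).

If $\Phi$ is a smooth, compactly supported function of the quantities in (3), then $\nu^\top\nabla\Phi=0$ by Step 1. Hence $E[\Phi(\xi)H]=0$ for all such $\Phi$, which proves (b). Finally, $\nu^\top\nabla S_{c,T}=-c^2\chi$, and $S_{c,T}$ has a density, so the choice $\Phi=G(S_{c,T})$ gives (c). ∎

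### A.9 Proof of Theorem 3

*(a):* The variable $S_c(W)+c$ is an infinite sum of independent $\chi^2_1$ variables with positive weights. Its density is bounded, and it is bounded away from zero on compact subsets of $(0,\infty)$. Hence the density of $S_c(W)$ lies between two positive constants $p_-$ and $p_+$ in a neighborhood of $s^*$.

Let $\varphi_T^*=1_{\{S_{c,T}\le s^*\}}$, so that $E_0[\varphi_T^*]\to\alpha$ and $E_c[\varphi_T^*]\to\Pi(c,\alpha)$. Let $G$ equal one on $(-\infty,s^*]$, equal zero on $[s^*+K^{-6},\infty)$, and be linear in between. Let $p_T$ be the null probability that $s^*<S_{c,T}<s^*+K^{-6}$. For large $K$, its limit lies between $p_-K^{-6}$ and $p_+K^{-6}$. Lemma 5 and the Cauchy-Schwarz inequality give

$$c^2K^6(p_T-CK^{-7})\le E_0[G(S_{c,T})H]=E_0\big[(G(S_{c,T})-\varphi_T)H\big]\le CK^2\Big(\big(E_0|\varphi_T^*-\varphi_T|\big)^{1/2}+p_T^{1/2}\Big).$$

Letting $T\to\infty$, we obtain

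$$c^2p_--CK^{-1}\le CK^2\liminf_{T\to\infty}\big(E_0|\varphi_T^*-\varphi_T|\big)^{1/2}.$$

Fix $K$ so large that the left-hand side is positive. Then $\liminf_TE_0|\varphi_T^*-\varphi_T|\ge\delta_0$ for some $\delta_0>0$ that does not depend on the tests.

Choose $\delta_1>0$ with $P(|e^{-S_c(W)/2}-e^{-s^*/2}|\le\delta_1)\le\delta_0/2$. As in the proof of the Neyman-Pearson lemma,

$$E_c[\varphi_T^*-\varphi_T]-e^{-s^*/2}E_0[\varphi_T^*-\varphi_T]=E_0\Big[|\varphi_T^*-\varphi_T|\,\big|e^{-S_{c,T}/2}-e^{-s^*/2}\big|\Big].$$

The lower limit of the right-hand side is at least $\delta_0\delta_1/2$, and $\liminf_TE_0[\varphi_T^*-\varphi_T]\ge0$. This proves (a) with $\delta=\delta_0\delta_1/2$.

*(b):* Suppose that $(V_f,D_f)$ on $(0,b]$ determined $f$ up to sign and time reversal. By (A.12), it would determine $f$ up to sign. The proof of Theorem 2, with $(\mathcal Y_{1,T},\mathcal Y_{2,T})$ in place of $\tau_T$, would then yield $\mathcal D_T(b)$-measurable tests that attain the envelope in the Gaussian model. This contradicts (a). ∎
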